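# Does Social Learning Save Privacy or Shift It? Optimal Data Collection When Friends' Reports Are Counted

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the data market of Akbay, Wang and Zhang, in which every user holds a private signal about an unknown state together with noisy copies of her friends' signals. In that market a user who reports only what her friends told her has no privacy cost. We ask how much of the benefit of social learning remains when each signal must be differentially private with respect to the *entire* report profile. For every social graph, signal quality, noise level and privacy level $\epsilon\le1$, we determine the best Bhattacharyya distance between the two states up to an absolute constant. It is attained by randomized response or by one-bit non-disclosive reports. At high privacy we also find the exact leading constant, which is attained by delegating each signal to a single user. On a $d$-regular graph this improves on randomized response by a factor of order $d$. In contrast, if all users on a bounded-degree random graph follow the same strategy, as in the original market, randomized response is optimal to first order and social learning gains nothing. Finally, when users must be compensated for all leakage, the minimum total payment is bounded away from zero.

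## 1 Introduction

Ratings, reviews and polls are collected from people who talk to each other. An answer given by one person therefore carries information about several, and a privacy guarantee for a person's own answer may say little about what is learned about her.

Akbay, Wang and Zhang [1] introduced a market model for this situation. They found equilibria in which many users play *non-disclosive* (ND) strategies: they ignore their own signals and report the majority opinion of their friends. These reports are informative and have zero privacy cost, so useful data can be bought for an arbitrarily small payment.

### 1.1 Social Learning and Leakage Through Friends

The privacy cost in [1] measures what a user's own report reveals about her signal. The authors argue that leakage through friends is negligible, and leave its accounting to future work. However, all the information in an ND report comes from other people's signals. This suggests three questions. If every signal is protected against all reports together, does social learning still help the collector? Which feature of the graph determines how much? Can users obtain the benefit by all following the same rule?

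### 1.2 Challenges

A signal affects many reports, and they share one privacy budget. The division of that budget may depend on the data. The reports are also dependent given the state, so their information does not add up as it does under local differential privacy. The analysis in [1] uses a Gaussian approximation, whereas an upper bound for all strategies requires a non-asymptotic argument. Finally, the noise in the copies favors spreading a signal over many friends, while the shared budget favors giving it to one.

### 1.3 Relevant Work

The market without social learning is due to Wang, Ying and Zhang [2]. Externalities from correlated data are studied in [3]. Optimal private testing is understood at two extremes. Without edges, our problem is the local model, where randomized response is optimal [4, 5]. With one curator who sees all signals, Canonne et al. [6] determine the sample complexity. Our logistic reports adapt their soft likelihood-ratio test. For symmetric binary signals, our formula contains both extremes and covers every graph and noise level between them.

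Ghazi et al. [7] study private summation on a trust graph. Our delegation profiles use the idea of their dominating-set protocol. Their users can exchange arbitrary exact messages, and their upper and lower bounds can differ by a factor of order $\sqrt N$. Here users have only noisy copies and independent randomness, and the bounds match on every graph.

Joint privacy of overlapping local reports also arises when the graph itself is the data [8, 9]. Raskhodnikova et al. [9] observe that pure privacy bounds the sum of the losses of the individual randomizers, and use this to separate pure from approximate privacy. Inequality (1) below is the same observation. Writing the score of private reports as a conditional expectation is standard; see [10].

### 1.4 Summary of Main Results

- **Every graph.** Theorem 1 gives the optimal accuracy up to an absolute constant, uniformly in all parameters. On regular graphs the formula is explicit and has three noise regimes (Corollary 1).
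- **High privacy.** The limiting gain over randomized response is exactly the best average block size, as seen by a user, when every signal is delegated to one user (Theorem 2). It does not depend on the noise.
- **Symmetric profiles.** On bounded-degree random graphs, symmetric profiles gain at most an absolute constant factor, and nothing as $\epsilon\to0$ (Theorem 3).
- **Payment.** On large $d$-regular graphs, the compensation needed for a given accuracy is of order $1/d$ (Proposition 3).

Section 2 presents the model. Section 3 characterizes the optimal accuracy. Section 4 treats symmetric profiles and payments, and Section 5 concludes. The proofs are in the appendices.

## 2 System Model

### 2.1 Private Signals and Noisy Copies

There are $N$ users on a simple graph $\mathcal G$ with maximum degree $D$. User $i$ has friend set $G_i$ and degree $d_i$, and we put $\bar G_i=G_i\cup\{i\}$. We write bits as signs.

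Given the state $W\in\{\pm1\}$, the signals $S_j$ are independent and equal $W$ with probability $\theta_0\in(1/2,1)$. For each $j\in G_i$, user $i$ sees a copy $C_{ij}$ of $S_j$, flipped independently with probability $\alpha\in[0,1/2)$. Put
$$\delta=2\theta_0-1,\qquad r=1-2\alpha .$$

### 2.2 Reporting Strategies and Accuracy

A strategy $\sigma_i$ maps $(S_i,C_i)$ to a report $X_i$ using private randomness. It is **ND** if it ignores $S_i$. A profile $\sigma$ is **symmetric** if all users apply the same map. Our upper bounds allow any finite report alphabet, and our constructions use one bit.

Given $\mathbf S=s$, the reports are independent, with law $Q(x|s)=\prod_iQ_i(x_i|s)$. Let $P_t$ be the law of $\mathbf X$ when the signals are i.i.d. with mean $t$, and let $\mathbb E_t$ be the corresponding expectation. As in [1], accuracy is measured by
$$\mathcal B(\sigma)=-\ln\sum_x\sqrt{P_\delta(x)P_{-\delta}(x)} .$$
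With equal priors, the least error probability lies between $\frac14e^{-2\mathcal B}$ and $\frac12e^{-\mathcal B}$ [11]. We let the collector know $\mathcal G$. A collector who does not can only do worse.

### 2.3 Total Privacy Model

Let $s^j$ denote $s$ with coordinate $j$ flipped.

**Definition 1 (Total Privacy Level).** With the convention $0/0=1$, let
$$\epsilon_j(\sigma)=\max_{s,x}\ \ln\frac{Q(x|s^j)}{Q(x|s)} .$$
The profile is *$\epsilon$-private* if $\epsilon_j(\sigma)\le\epsilon$ for all $j$. We write $\mathcal B^*$ for the supremum of $\mathcal B(\sigma)$ over $\epsilon$-private profiles.

This is pure differential privacy of the map $s\mapsto\mathbf X$. Our benchmark is randomized response (RR), in which $X_i=S_i$ with probability $e^\epsilon/(1+e^\epsilon)$. It has
$$\mathcal B_{\rm RR}=-\frac N2\ln\Big(1-\delta^2\tanh^2\frac\epsilon2\Big)\ \ge\ \Big(1-\frac{\epsilon^2}6\Big)\frac{N\epsilon^2\delta^2}{8}.$$
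We assume $0<\epsilon\le1$ throughout. For larger $\epsilon$ and $\theta_0$ bounded away from $1$, RR is already within a constant factor of the raw signals.

Suppose all $\epsilon_j$ are finite. Then the support of $Q_i(\cdot|s)$ does not depend on $s$. Define the *sensitivity* $b_{ij}(s)$ as half the range (maximum minus minimum) of $\ln[Q_i(x|s^j)/Q_i(x|s)]$ over this support. It vanishes unless $j\in\bar G_i$, and depends only on the signals in $\bar G_i\setminus\{j\}$. Ranges add over a product set, so
$$\sum_i b_{ij}(s)\le\epsilon_j(\sigma). \tag{1}$$

The choice of accounting matters. In the zero-cost equilibrium $\sigma^{\rm nd}$ of [1], each user reports the majority of her copies and breaks ties with a fair coin.

**Proposition 1.** *For $\alpha>0$ and every graph, $\epsilon_j(\sigma^{\rm nd})\ge d_j\ln\frac{1+r^2}{1-r^2}$. The same bound holds if $Q$ is averaged over a hidden random graph in which $j$ has degree $d_j$.*

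The proof is in Appendix A. For $\alpha=1/4$, a user with ten friends has total privacy level above $5$.

## 3 Optimal Data Collection

Put $\mu=\min\{\epsilon,\delta\}$. Let $\kappa=3r$ if $r<1/2$, and $\kappa=\infty$ otherwise. Constraints involving $\kappa=\infty$ are void.

**Definition 2 (Admissible Weights).** A nonnegative matrix $(a_{ij})$, with $a_{ij}=0$ unless $j\in\bar G_i$, is *admissible* if
$$\sum_i a_{ij}\le\epsilon\ \text{ for all } j,\qquad \sum_{j\in G_i}a_{ij}^2\le\kappa^2\ \text{ for all } i .$$
For a set $U$ of users, define
$$\Lambda(U)=\max_{a\text{ admissible}}\sum_i\Big(\sum_{j\in U}a_{ij}\Big)^2,\qquad \Psi=\min_U\big\{\delta\mu\,|U^c|+\delta^2\Lambda(U)\big\}.$$

The weight $a_{ij}$ is the part of $j$'s budget spent on $i$'s report. The second constraint limits what $i$ can extract from noisy copies. The term $\delta\mu$ is, up to a constant, the most that one signal can contribute even with a central curator.

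**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $\mathcal G,\theta_0,\alpha$ and $\epsilon\le1$,*
$$c\,\Psi\le\mathcal B^*\le5\,\Psi .$$
*The lower bound is attained by RR or by a one-bit profile in which every user plays an ND strategy.*

The next two subsections state the four lemmas behind this result. They are combined in Appendix F.

### 3.1 Limits on the Data Collector

Let $\|Y\|$ be the least $v$ such that $\mathbb Ee^{hY}\le e^{h^2v^2/2}$ for all real $h$. The score of the reports is
$$V_t=\frac{d}{dt}\ln P_t(\mathbf X)=\sum_jV_{t,j},\qquad V_{t,j}=\mathbb E_t\Big[\frac{S_j}{1+tS_j}\,\Big|\,\mathbf X\Big].$$
In the following two lemmas, all $\epsilon_j$ are finite and norms are taken under $P_t$.

**Lemma 1.** *Suppose that for each $|t|\le\delta$, the score $V_t$ is the sum of a function bounded by $A$ in absolute value and a function of norm at most $v$. Then $\sqrt{\mathcal B}\le\sqrt{2A\delta}+\delta v/\sqrt2$.*

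**Lemma 2.** *If $\epsilon_j\le\epsilon$ for all $j\in U$, then*
$$\Big\|\sum_{j\in U}V_{t,j}\Big\|^2\le\frac{e^{2\epsilon}}4\min\Big\{\Lambda(U),\ \max_s\sum_i\Big(\sum_{j\in U}b_{ij}(s)\Big)^2\Big\}.$$

The proofs are in Appendices B and C.

### 3.2 Users as Local Curators

We build ND profiles from the following object. Informally, $c_{ij}$ is the weight that the collector's statistic gives to $S_j$ through report $i$, and $\lambda_i$ is the noise that user $i$ adds.

**Definition 3 (Plan).** A *plan* consists of numbers $\lambda_i\ge0$ and $c_{ij}\ge0$ for $j\in G_i$, with $c_{ij}=0$ whenever $\lambda_i=0$. Its *loads* are $w_j=\sum_ic_{ij}$ and its *value* is $Y=\delta\sum_jw_j$. We require
$$\text{(a) }\sum_{i:\lambda_i>0}\frac{c_{ij}}{\lambda_i}\le\epsilon,\qquad \text{(b) }\sum_jc_{ij}^2\le\kappa^2\lambda_i^2,\qquad \text{(c) }w_j\le\mu,\qquad \text{(d) }\sum_i\lambda_i^2\le2Y .$$

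Define $\Lambda^\circ$ and $\Psi^\circ$ like $\Lambda$ and $\Psi$, with the extra requirement $a_{ii}=0$.

**Lemma 3.** *Some plan has value at least $\Psi^\circ/2$.*

**Lemma 4.** *A plan of value $Y$ yields an $\epsilon$-private one-bit ND profile with $\mathcal B\ge Y/38400$.*

The proofs are in Appendices D and E. In the resulting profile each report is a randomized weighted majority of the user's copies. We have not optimized the constant.

### 3.3 A Closer Look: Two Special Cases

We write $\asymp$ for equality up to absolute constants.

#### 3.3.1 Delegation

A *delegation* assigns each signal $j$ to one user in $\bar G_j$. Let $n_i$ be the number of signals assigned to $i$, and let $\Gamma(\mathcal G)$ be the maximum of $\sum_in_i^2$ over delegations.

**Theorem 2.** *(i) If $\epsilon(D+1)\le2r$, then*
$$\Big(1+\frac{\epsilon(D+1)}2\Big)^{-2}\le\frac{\mathcal B^*}{\epsilon^2\delta^2\,\Gamma(\mathcal G)/8}\le e^{2\epsilon}.$$
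*In particular, $\mathcal B^*/\mathcal B_{\rm RR}\to\Gamma(\mathcal G)/N$ as $\epsilon\to0$. On a $d$-regular graph this limit lies between $(d+1)/2$ and $d+1$.*

*(ii) If $\alpha\le1/4$, then for every $\epsilon\le1$,*
$$\mathcal B^*\asymp\max_{\rm delegations}\ \sum_i\min\{\epsilon^2\delta^2n_i^2,\ \epsilon\delta n_i,\ \delta^2n_i\}.$$

#### 3.3.2 Regular Graphs

When the copies are very noisy, a signal should be shared among several friends.

**Corollary 1.** *On every $d$-regular graph with $d\ge1$,*
$$\mathcal B^*\asymp N\min\big\{\delta^2,\ \epsilon\delta,\ \delta^2(\epsilon^2+M)\big\},\qquad M=\min\{\epsilon^2d,\ \epsilon r\sqrt d,\ r^2d\}.$$

Until the central-curator ceiling $N\delta\mu$ is reached, there are three regimes.

| Quality of the copies | Order of the gain over RR | Use of each signal |
|---|---|---|
| $r\ge\epsilon\sqrt d$ | $d$ | one friend |
| $\epsilon/\sqrt d\le r\le\epsilon\sqrt d$ | $r\sqrt d/\epsilon$ | about $\epsilon\sqrt d/r$ friends |
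| $r\le\epsilon/\sqrt d$ | $1$ | its owner |

Theorem 2 and Corollary 1 are proved in Appendices G and H.

## 4 The Impact of Social Learning

### 4.1 Symmetric Profiles

The profiles above give different roles to different users, whereas the equilibria constructed in [1] are symmetric. A symmetric strategy may still depend on the user's degree and on the order in which she lists her friends.

**Definition 4 (Typical Graph).** A graph with ordered friend lists is *typical* if, for every degree $k\ge1$ that occurs and every $1\le p\le k$, some user $j$ satisfies the following:

- $j$ and all her friends have degree $k$;
- each friend lists $j$ in position $p$;
- $j$ lies on no cycle of length $3$ or $4$.

Consider the configuration model of [1] with a fixed, finitely supported degree distribution, conditioned to be simple. If the lists are ordered independently and uniformly, the graph is typical with probability tending to one (Appendix I).

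**Theorem 3.** *Let $\sigma$ be symmetric and $\epsilon$-private on a typical graph. Then*
$$\mathcal B(\sigma)\le\min\{4e^{2\epsilon},\ 1+K_D\,\epsilon\}\cdot\frac{N\epsilon^2\delta^2}8,$$
*where $K_D$ depends only on $D$. If all strategies are ND, then $4e^{2\epsilon}$ can be replaced by $e^{2\epsilon}$.*

The proof is in Appendix I. RR is itself symmetric, so it is optimal among symmetric profiles to first order in $\epsilon$, uniformly in $N$, $\theta_0$ and $\alpha$. For these profiles, social learning moves privacy loss from a user's own report to her friends' reports without reducing it.

This conclusion is specific to pure privacy, the notion used in [1]. It fails for zero-concentrated differential privacy (zCDP) [12].

**Proposition 2.** *On a $d$-regular graph with $\epsilon\le\min\{r,d^{-1/2}\}$, some symmetric ND profile is $(\epsilon^2/2)$-zCDP and has $\mathcal B\ge Nd\,\epsilon^2\delta^2/38400$.*

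### 4.2 Payment and Accuracy

Take the quadratic cost used in the experiments of [1], and apply it to the total level. A user's utility is then her expected payment minus $\epsilon_j(\sigma)^2$. Let $\mathcal L(\mathcal B_0)$ be the infimum of the total expected payment over nonnegative mechanisms and equilibria in which $\mathcal B\ge\mathcal B_0$ and no user has negative utility.

**Proposition 3.** *Let $\theta_0\le3/4$. On every graph,*
$$\mathcal L(\mathcal B_0)\ge\frac{\mathcal B_0}{2\delta^2(D+1)} .$$
*On $d$-regular graphs with $d\ge1$, as $N\to\infty$ with the other parameters fixed, $\mathcal L(\mathcal B_0)\le(8+o(1))\,\mathcal B_0/(\delta^2d)$.*

Both propositions are proved in Appendix J. The upper bound uses flat fees, so its equilibrium is not strict.

## 5 Conclusion and Future Work

When leakage through friends is counted, social learning can still improve private data collection, and $\Psi$ measures the improvement on every graph. The improvement comes from concentrating many signals in few reports. On bounded-degree random graphs, users who all follow one rule cannot do this under pure privacy.

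We leave open whether the optimal profiles can be given strict incentives. We also leave open whether Theorem 3 holds when privacy is required only against observers who do not know the graph.

## Appendices

We use the following standard facts about $\|\cdot\|$; see [13].

- It satisfies the triangle inequality (Hölder), and conditional expectation does not increase it (Jensen).
- A centered variable of range $\ell$ has norm at most $\ell/2$ (Hoeffding).
- If martingale differences have conditional norms at most constants $v_i$, their sum has squared norm at most $\sum v_i^2$.
- If $F$ is a function of independent variables with bounded differences $\ell_k$, then $\|F-\mathbb EF\|^2\le\frac14\sum\ell_k^2$ (McDiarmid).
- If the norm is taken under $P$, then $|\mathbb E_RY|\le\|Y\|\sqrt{2\,\mathrm{KL}(R\|P)}$ for every law $R$.

The variable $S_j/(1+tS_j)$ is centered and has range $2/(1-t^2)$. Hence, for any set $J$,
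$$\Big\|\sum_{j\in J}V_{t,j}\Big\|\le\tfrac43\sqrt{|J|}\qquad\text{when }|t|\le\tfrac12 . \tag{2}$$

### A Proof of Proposition 1

Take all signals equal to $-1$ and all reports equal to $+1$. A friend $i$ of $j$ uses a mixture of rules of the form "report $+1$ if at least $k$ copies are $+1$", with $d_i/2\le k\le d_i$. Let $Z\sim\mathrm{Bin}(d_i-1,\alpha)$, $p=\mathrm P(Z=k-1)$ and $q=\mathrm P(Z\ge k)$.

From $k-1$ onward, successive probabilities of $Z$ have ratio at most $\alpha/(1-\alpha)$, so $q\le p\alpha/r$. Flipping $s_j$ therefore multiplies the probability of reporting $+1$ by
$$\frac{q+(1-\alpha)p}{q+\alpha p}\ge1+\frac{r}{\alpha/r+\alpha}=\frac{1+r^2}{1-r^2}.$$
Multiply over the $d_j$ friends; the other reports are unaffected. The same pair $(s,x)$ works for all graphs, so the bound survives averaging. ∎

### B Proof of Lemma 1

Let $B(t)=-\ln\sum_x\sqrt{P_tP_{-t}}$, and let $R=e^{B(t)}\sqrt{P_tP_{-t}}$, a probability law. Then
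$$B'(t)=\tfrac12\mathbb E_R[V_{-t}-V_t],\qquad \mathrm{KL}(R\|P_t)+\mathrm{KL}(R\|P_{-t})=2B(t).$$
The last fact above and Cauchy–Schwarz give $B'\le A+v\sqrt{2B}$. Thus, for $h>0$,
$$\big(\sqrt{B+h}\big)'\le\frac A{2\sqrt h}+\frac v{\sqrt2}.$$
Since $B(0)=0$, we get $\sqrt{B(\delta)}\le\sqrt h+A\delta/(2\sqrt h)+\delta v/\sqrt2$. Take the infimum over $h$. ∎

### C Proof of Lemma 2

**(I) A martingale representation.** Let $L_{ij}=Q_i(X_i|\mathbf S^j)/Q_i(X_i|\mathbf S)$ and $L_j=\prod_iL_{ij}$. Then
$$V_{t,j}=\mathbb E_t\big[\tfrac12S_j(1-L_j)\,\big|\,\mathbf X\big]. \tag{3}$$
Indeed, at $\mathbf X=x$, each side multiplied by $P_t(x)$ equals
$$\tfrac12\mathbb E_t\big[Q(x|S_j=+1,\mathbf S_{-j})-Q(x|S_j=-1,\mathbf S_{-j})\big].$$
It therefore suffices to bound the norm of $\frac12\sum_{j\in U}s_j(1-L_j)$ given $\mathbf S=s$, uniformly in $s$.

Put $H_{ij}=\prod_{k<i}L_{kj}$. By telescoping, this variable equals $\sum_i\Delta_i$, where
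$$\Delta_i=\tfrac12\sum_{j\in U}s_jH_{ij}(1-L_{ij}).$$
The reports are independent and $\mathbb EL_{ij}=1$, so the $\Delta_i$ are martingale differences.

**(II) Two bounds.** Condition on $X_1,\dots,X_{i-1}$. For $j\in U$, every partial product of the $L_{kj}$ is at most $e^\epsilon$, because the omitted reports can be chosen to make their factors at least $1$. So $H_{ij}L_{ij}\le e^\epsilon$, and its logarithm has range $2b_{ij}$. Its own range is therefore at most $2e^\epsilon b_{ij}$, and
$$\|H_{ij}(1-L_{ij})\|\le e^\epsilon b_{ij}. \tag{4}$$

If $r<1/2$ and $j\in G_i$, then $L_{ij}$ is the conditional expectation, given $X_i$, of the likelihood ratio $(1-rs_jC_{ij})/(1+rs_jC_{ij})$. These ratios are independent over $j$, with mean $1$ and range $4r/(1-r^2)\le2\kappa$. Hence, for any vector $\omega$ indexed by $J=G_i\cap U$,
$$\Big\|\sum_{j\in J}\omega_js_jH_{ij}(1-L_{ij})\Big\|\le e^\epsilon\kappa\,|\omega|_2 . \tag{5}$$

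**(III) Combining them.** Put $a_{ij}=0$ for $j\notin U$, and $a_{ii}=b_{ii}$ if $i\in U$.

If $\sum_Jb_{ij}^2\le\kappa^2$, put $a_{ij}=b_{ij}$ on $J$ and use (4) alone.

Otherwise, choose $\tau>0$ so that $a_{ij}=\min\{b_{ij},\tau\}$ satisfies $\sum_Ja_{ij}^2=\kappa^2$. Apply (5) with $\omega_j=a_{ij}/\tau$, and apply (4) to the remaining fractions $1-\omega_j$. For each $j\in J$, either $a_{ij}=b_{ij}$ or $\omega_j=1$. Therefore
$$\sum_J(1-\omega_j)b_{ij}+\kappa|\omega|_2=\sum_Ja_{ij}-\frac{\kappa^2}\tau+\frac{\kappa^2}\tau=\sum_Ja_{ij}.$$

In both cases $\|\Delta_i\|\le\frac12e^\epsilon\sum_ja_{ij}$. The matrix $a$ depends only on $s$, satisfies $a\le b(s)$, and is admissible by (1). Summing the squared norms proves the lemma. ∎

### D Proof of Lemma 3

Two plans whose loads have disjoint supports can be *merged* by adding their $c_{ij}$ and adding their $\lambda_i^2$. This preserves (a)–(d) and adds the values.

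Call a plan *saturated* if every load is $0$ or $\mu$; the zero plan is an example. Take a saturated plan with as many nonzero loads as possible, and let $U$ be its set of zero loads. Its value is $\delta\mu|U^c|$.

Let $a$ attain $\Lambda^\circ(U)$, with zero columns outside $U$. Put
$$z_i=\delta\sum_ja_{ij},\qquad \pi_j=\sum_iz_ia_{ij},\qquad T=\delta^2\Lambda^\circ(U)=\sum_iz_i^2=\delta\sum_j\pi_j .$$
If $T=0$ we are done, so assume $T>0$. Any choice with $c_{ij}\le\lambda_ia_{ij}$ satisfies (a) and (b).

For $h\ge\mu$, let $J_h=\{j:\pi_j\ge h\}$. Consider $\lambda_i=\mu z_i/h$, with $c_{ij}=\mu z_ia_{ij}/\pi_j$ for $j\in J_h$ and $c_{ij}=0$ otherwise. This satisfies (a)–(c), with load $\mu$ on $J_h$. It satisfies (d) if $|J_h|\ge\mu T/(2\delta h^2)$, and merging would then contradict maximality. So that inequality fails for all $h\ge\mu$, and
$$\delta\sum_j(\pi_j-\mu)_+=\delta\int_\mu^\infty|J_h|\,dh\le T/2 .$$

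Now take $\lambda_i=z_i$ and $c_{ij}=z_ia_{ij}\,\mu/\max\{\mu,\pi_j\}$. The loads are $\min\{\pi_j,\mu\}$, so the value is at least $T/2$. Since $\sum\lambda_i^2=T$, condition (d) holds, and this is a plan. Merging it with the saturated plan gives value at least $\delta\mu|U^c|+T/2\ge\Psi^\circ/2$. ∎

### E Proof of Lemma 4

**(I) The profile.** Let $y_i=\delta\sum_jc_{ij}$, so that $\sum y_i=Y$. Call $i$ *active* if $y_i>0$ and $\lambda_i^2\le4y_i$. By (d), the inactive users contribute at most $Y/2$ to this sum. They report fair coins, and from now on $i$ ranges over active users. For these users,
$$\sum_jc_{ij}^2/r^2\le36y_i . \tag{6}$$
This follows from (b) if $r<1/2$, and from $c_{ij}\le\mu\le\delta$ otherwise.

Put
$$\eta=\frac1{1200},\qquad q_i=\eta y_i,\qquad \beta_i=\max\{1,q_i^{-1/2}\},\qquad \gamma_{ij}=\frac{\eta\beta_ic_{ij}}r .$$
User $i$ computes $u_i=\sum_j\gamma_{ij}C_{ij}$ and reports $x\in\{\pm1\}$ with probability $e^{xu_i}/(2\cosh u_i)$. Given $W=1$, the mean of $u_i$ is $m_i=\max\{q_i,\sqrt{q_i}\}$. By (6),
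$$\operatorname{Var}u_i\le\sum_j\gamma_{ij}^2\le0.03\max\{1,q_i\}. \tag{7}$$

**(II) Privacy.** Let $p_\pm$ be the probability of a given report conditional on $C_{ij}=\pm1$ and on the other signals. The log-probability is $2$-Lipschitz in $u_i$, so $\phi=(p_+-p_-)/(p_++p_-)$ satisfies $|\phi|\le\tanh2\gamma_{ij}$. We have
$$Q_i=\tfrac12(p_++p_-)(1+rs_j\phi),$$
and $r\tanh2\gamma\le\tanh2r\gamma$ by concavity. Thus flipping $s_j$ changes $\ln Q_i$ by at most $4r\gamma_{ij}$. Since $\beta_i\le1+2/(\sqrt\eta\lambda_i)$, conditions (a) and (c) give
$$\epsilon_j\le\sum_i4r\gamma_{ij}\le4\eta\mu+8\sqrt\eta\,\epsilon\le\epsilon . \tag{8}$$

**(III) Reduction to a moment bound.** Let $Z=\frac12\sum_im_iX_i$. By Cauchy–Schwarz and sign symmetry,
$$e^{-\mathcal B}\le\big(\mathbb E_\delta e^{-Z}\,\mathbb E_{-\delta}e^{Z}\big)^{1/2}=\mathbb E_\delta e^{F},$$
where $F=\sum_if_i(u_i)$ and $f_i(u)=\ln\cosh(u-m_i/2)-\ln\cosh u$. We have $|f_i''|\le1$ and $|f_i'|\le\min\{m_i/2,2\}\le2/\beta_i$.

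**(IV) The mean of $F$.** We claim that $\mathbb E_\delta f_i(u_i)\le-q_i/8$. We drop the index $i$.

If $q\ge1$, then $f(m)\le-\frac q2\tanh\frac12\le-0.23q$. Taylor's theorem and (7) add at most $0.015q$, which proves the claim.

If $q<1$, let $\bar\gamma=\sum_j\gamma_j$ and $u_{-j}=u-\gamma_jC_j$. Let the copies be i.i.d. with mean $t$. Using $\operatorname{sech}^2y\ge1-y^2$ and (7),
$$\frac d{dt}\mathbb E\tanh u=\sum_j\frac12\,\mathbb E\int_{-\gamma_j}^{\gamma_j}\operatorname{sech}^2(u_{-j}+y)\,dy\ \ge\ \bar\gamma\,(0.97-t^2\bar\gamma^2).$$
Integrate from $0$ to $r\delta$, noting that $r\delta\bar\gamma=m<1$. This gives $\mathbb E_\delta\tanh u\ge0.97m-m^3/3\ge m/2$. Since $f(u)\le-\frac m2\tanh u+m^2/8$, we obtain $\mathbb E_\delta f(u)\le-m^2/8=-q/8$.

**(V) The fluctuation of $F$.** Given $\mathbf S$, the copies are independent, and changing $C_{ij}$ changes $F$ by at most $4\eta c_{ij}/r$.

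Flipping $S_j$ changes $\mathrm P(C_{ij}=1)$ by $r$. It therefore changes $\mathbb E[F|\mathbf S]$ by at most $4\eta w'_j$, where $w_j'=\sum_ic_{ij}\le\delta$ is the load from active users.

Apply McDiarmid's bound at both stages and use (6):
$$\ln\mathbb E_\delta e^{F-\mathbb E_\delta F}\le2\eta^2\Big(\sum_{i,j}\frac{c_{ij}^2}{r^2}+\sum_jw_j'^2\Big)\le74\eta\sum_iq_i .$$
Hence $\mathcal B\ge(\frac18-74\eta)\sum_iq_i\ge\frac1{16}\cdot\frac{\eta Y}2=Y/38400$. ∎

### F Proof of Theorem 1

**(I) Upper bound.** Fix $U$, and bound the part of the score indexed by $U$ with Lemma 2.

If $\epsilon\le2\delta$, then (3) gives $|V_{t,j}|\le(e^\epsilon-1)/2\le\epsilon\le2\mu$, and we use Lemma 1 with $A=2\mu|U^c|$. If $\epsilon>2\delta$, then $\mu=\delta<1/2$, and we use (2) on $U^c$ with $A=0$. In both cases
$$\sqrt{\mathcal B}\le2\sqrt{\delta\mu|U^c|}+e^\epsilon\delta\sqrt{\Lambda(U)/8}. \tag{9}$$
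Cauchy–Schwarz and $4+e^2/8<5$ give $\mathcal B\le5\Psi$.

**(II) Lower bound.** Since $a_{ii}\le\epsilon$, we have $\Lambda(U)\le2N\epsilon^2+2\Lambda^\circ(U)$. Hence $\Psi\le2N\epsilon^2\delta^2+2\Psi^\circ$. RR attains at least $N\epsilon^2\delta^2/10$. Lemmas 3 and 4 give an ND profile attaining at least $\Psi^\circ/76800$. The better of the two attains at least $\Psi/153620$. ∎

### G Proof of Theorem 2

Without the row constraint, $\Lambda(U)$ is the maximum of a convex function on a product of simplices, and is attained at a vertex. So $\Lambda(U)$ is at most $\epsilon^2\max\sum n_i^2$ over delegations of $U$, with equality if $\kappa=\infty$.

**(i)** The upper bound is (9) with $U$ the set of all users.

For the lower bound, take an optimal delegation with blocks $B_i$. Put $a=\epsilon/(1+\epsilon(D+1)/2)$, $\hat S_{ii}=S_i$, and $\hat S_{ij}=C_{ij}/r$ for $j\neq i$. User $i$ reports a sign with conditional mean $\frac a2\sum_{j\in B_i}\hat S_{ij}$, which lies in $[-1,1]$ by hypothesis. Then
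$$2Q_i(x|s)=1+\frac{xa}2\sum_{j\in B_i}s_j\ \ge\ 1-\frac{a(D+1)}2=\frac a\epsilon .$$
Flipping a signal changes just one of these quantities, and changes it by $a$. So all likelihood ratios are at most $1+\epsilon\le e^\epsilon$. The blocks are disjoint, so the reports are independent given $W$, and
$$\mathcal B=-\frac12\sum_i\ln\Big(1-\frac{a^2\delta^2n_i^2}4\Big)\ge\frac{a^2\delta^2}8\sum_in_i^2 . \tag{10}$$

On a $d$-regular graph, $\Gamma\le N(d+1)$ because $n_i\le d+1$. When $u$ signals are unassigned, some $\bar G_i$ contains $n\ge u(d+1)/N$ of them. Assign these to $i$. This contributes $n^2\ge\frac{d+1}{2N}\big(u^2-(u-n)^2\big)$, and telescoping gives $\Gamma\ge N(d+1)/2$.

**(ii)** Here $\kappa=\infty$. Let $\Phi$ be the maximum in the statement, and put $n^*=\mu/(\epsilon^2\delta)$.

While some $\bar G_i$ contains at least $n^*$ unassigned signals, assign them all to $i$. Delegate the remaining set $U$ so as to attain $\Lambda(U)$. These last blocks have size below $n^*$ and belong to users not yet chosen. Hence $\Phi\ge\delta\mu|U^c|+\delta^2\Lambda(U)\ge\Psi$.

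Conversely, fix any $U$ and any delegation. A block with $n'$ signals outside $U$ and $n''$ inside contributes at most $2\delta\mu n'$ if $n'\ge n''$, and at most $4\epsilon^2\delta^2n''^2$ otherwise. So $\Phi\le4\Psi$, and Theorem 1 completes the proof. ∎

### H Proof of Corollary 1

**(I) Upper bound on $\Psi$.** Taking $U=\emptyset$ gives $\Psi\le N\delta\mu$. Next take $U$ to be all users. Each off-diagonal row sum is at most $\min\{\epsilon d,\kappa\sqrt d\}$, and their total is at most $N\epsilon$. Thus
$$\Lambda(U)\le2N\epsilon^2+2N\min\{\epsilon^2d,\ \epsilon\kappa\sqrt d,\ \kappa^2d\}.$$
This suffices if $r<1/2$. If $r\ge1/2$, then $M\ge\frac14\min\{1,\epsilon^2d\}$. We then use the second choice of $U$ when $\epsilon^2d\le1$, and the first otherwise.

**(II) Lower bound on $\Psi$.** If $|U|<N/2$, then $\delta\mu|U^c|\ge N\delta\mu/2$. Otherwise, diagonal weights give $\Lambda(U)\ge N\epsilon^2/2$, and it remains to show that $\Lambda(U)\ge NM/64$.

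Fix an integer $1\le k\le d$, and select users independently with probability $k/(2d)$. Keep a pair $(i,j)$ with $j\in G_i\cap U$ if $i$ is selected and $j$ has at most $k$ selected friends. By Markov's inequality, each pair is kept with probability at least $k/(4d)$.

Let $n_i$ count the kept pairs in row $i$. Then $\mathbb E\sum n_i\ge Nk/8$, and the expected number of selected users is $Nk/(2d)$. Cauchy–Schwarz gives $\mathbb E\sum n_i^2\ge Nkd/32$.

Giving each kept pair the weight $\min\{\epsilon/k,r/\sqrt d\}$ is admissible, so
$$\Lambda(U)\ge\frac N{32}\min\{\epsilon^2d/k,\ r^2k\}.$$
For $k=\min\{d,\lceil\epsilon\sqrt d/r\rceil\}$, the minimum is at least $M/2$. ∎

### I Proof of Theorem 3

**(I) Random graphs are typical.** The configuration model converges locally in probability to its unimodular branching tree [14, Ch. 4]. With bounded degrees it is simple with probability bounded away from zero. So, with probability tending to one, for each $k\ge1$ in the support there are linearly many users satisfying the first and third conditions of Definition 4. Linearly many of them have disjoint friend sets. Each of these satisfies the second condition independently with probability $k^{-k}$.

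**(II) Row sums.** By symmetry, $\max_sb_{ij}(s)$ and $\mathbb E_tb_{ij}(\mathbf S)$ depend only on $k=d_i$ and on the position $p$ of $j$ in $i$'s list. Call them $b^{\max}_{k,p}$ and $\bar b_{k,p}$, with $p=0$ for $j=i$. By (1), $b^{\max}_{k,0}\le\epsilon$.

For $p\ge1$, let $j$ be the user given by Definition 4. The sets $\bar G_i\setminus\{j\}$, $i\in G_j$, are disjoint, so one $s$ maximizes all $k$ friends' sensitivities simultaneously. Applying (1) at this $s$, and also in expectation, gives
$$k\,b^{\max}_{k,p}\le\epsilon,\qquad \bar b_{k,0}+k\,\bar b_{k,p}\le\epsilon .$$
Averaging over $p=1,\dots,k$, we find for every user $i$ that
$$\sum_jb_{ij}(s)\le2\epsilon\ \text{ for all }s,\qquad \sum_j\mathbb E_tb_{ij}(\mathbf S)\le\epsilon . \tag{11}$$
For isolated users these bounds follow directly from (1). For ND profiles $b_{ii}=0$, and the first bound improves to $\epsilon$. Lemmas 1 and 2 now give the factors $4e^{2\epsilon}$ and $e^{2\epsilon}$.

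**(III) The sharp constant.** Below, the constants in $O(\cdot)$ depend only on $D$. Let
$$\ell_{ij}(x,s)=\ln\frac{Q_i(x|s_j=+1,s_{-j})}{Q_i(x|s_j=-1,s_{-j})},\qquad \ell_j=\sum_i\ell_{ij}(X_i,\mathbf S).$$
Then $|\ell_j|\le\epsilon$, and Bayes' rule gives
$$\mathbb E_t\Big[\frac{S_j}{1+tS_j}\,\Big|\,\mathbf X,\mathbf S_{-j}\Big]=\frac{\tanh(\ell_j/2)}{1+t\tanh(\ell_j/2)}=\frac{\ell_j}2+O(\epsilon^2).$$

Let $A_j$ be the ball of radius $2$ about $j$. It contains all signals on which $\ell_j$ depends. Given $\mathbf X$ and the signals outside $A_j$, the law of the signals inside has density $e^{\pm\epsilon|A_j|}=1+O(\epsilon)$ with respect to their prior. Hence
$$\xi_j:=\mathbb E_t\Big[\frac{S_j}{1+tS_j}\,\Big|\,\mathbf X,\mathbf S_{A_j^c}\Big]=\frac12\sum_i\bar\ell_{ij}(X_i)+e_j,\qquad |e_j|=O(\epsilon^2),$$
where $\bar\ell_{ij}(x)=\mathbb E_t\ell_{ij}(x,\mathbf S)$ for fixed $x$. The error $e_j$ depends only on reports and signals within distance $4$ of $j$.

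By (11), $\varphi_i=\frac12\sum_j\bar\ell_{ij}$ has range at most $\epsilon$. Write
$$\sum_j\xi_j=\sum_i\big(\varphi_i(X_i)-\mathbb E[\varphi_i(X_i)|\mathbf S]\big)+\Big(\sum_i\mathbb E[\varphi_i(X_i)|\mathbf S]+\sum_je_j\Big).$$
By conditional independence, the first part has norm at most $\epsilon\sqrt N/2$.

The second part is centered, since each $\xi_j$ is. Generate each $X_i$ from the signals in $\bar G_i$ and an independent seed. Changing one signal or seed affects $O(1)$ of the terms, each by $O(\epsilon^2)$. For $\mathbb E[\varphi_i|\mathbf S]$, this holds because $\varphi_i$ has range at most $\epsilon$ and $Q_i$ moves by at most $\epsilon$ in total variation. By McDiarmid's bound, the second part has norm $O(\epsilon^2\sqrt N)$.

Since $V_t=\mathbb E_t[\sum_j\xi_j|\mathbf X]$, we get $\|V_t\|\le(1+O(\epsilon))\,\epsilon\sqrt N/2$. Lemma 1 with $A=0$ completes the proof. ∎

### J Proofs of Propositions 2 and 3

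**Proposition 2.** Put $\epsilon'=\epsilon\sqrt d\le1$. The choice $\lambda_i=\delta\epsilon'$, $c_{ij}=\delta\epsilon^2$ is a plan for privacy level $\epsilon'$, with value $Nd\,\epsilon^2\delta^2$. Lemma 4 turns it into a symmetric ND profile with the stated accuracy.

The $d$ terms in (8) are equal, so each report is $(\epsilon/\sqrt d)$-private in each friend's signal. An $a$-private mechanism is $(a^2/2)$-zCDP, and zCDP parameters add under composition [12]. The $d$ affected reports therefore give $\epsilon^2/2$ in total. ∎

**Proposition 3.** Nonnegative utilities force all $\epsilon_j$ to be finite and the total payment to be at least $\sum_j\epsilon_j^2$. Let $U=\{j:\epsilon_j\le1\}$. By Cauchy–Schwarz and (1),
$$\sum_i\Big(\sum_{j\in U}b_{ij}(s)\Big)^2\le(D+1)\sum_{j\in U}\epsilon_j^2 .$$
Apply Lemma 2 on $U$ with $\epsilon=1$, and (2) on $U^c$. Since $|U^c|\le\sum_{j\notin U}\epsilon_j^2$,
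$$\|V_t\|^2\le\Big(\frac{e^2}4+\frac{16}9\Big)(D+1)\sum_j\epsilon_j^2 .$$
Lemma 1 gives $\mathcal B\le2\delta^2(D+1)\sum_j\epsilon_j^2$, which proves the lower bound.

For the upper bound, greedily choose $m\ge N/d^2$ users with disjoint friend sets. They use the rule of Appendix G with $B_i=G_i$ and $a^2=8\mathcal B_0/(m\delta^2d^2)$, and the other users report fair coins. As $N\to\infty$ we have $a\to0$, so the rule is valid and its privacy level is at most $(1+o(1))a$. By (10), $\mathcal B\ge\mathcal B_0$.

Pay each user the flat fee $\epsilon_j(\sigma)^2$. Only $md$ fees are nonzero, so the total is at most $(8+o(1))\mathcal B_0/(\delta^2d)$.

The profile is ND, so $\epsilon_j(\sigma)$ equals the privacy level of $\mathbf X_{-j}$ alone. No deviation by $j$ can bring her level below this value or change her fee. Hence the profile is an equilibrium. ∎
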